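\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Square Hellinger Subadditivity for Bayesian Networks\\ by Conditioning on the Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Daskalakis and Pan that the square Hellinger distance between two Bayesian networks on a common DAG is at most the sum, over the nodes $v$, of the square Hellinger distances between their marginals on $v$ and its parents $\Pi_v$. Once the parents are fixed, a node is independent of its predecessors, and the one-line argument for product measures applies. The only inequality we use is $H^2\ge 0$.

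The proof yields the stronger bound
$H^2(P,Q)\le\sum_v\bigl[H^2(P_{\{v\}\cup\Pi_v},Q_{\{v\}\cup\Pi_v})-H^2(P_{\Pi_v},Q_{\Pi_v})\bigr]$,
together with an exact formula for the gap between the two sides. As applications, we determine when the Daskalakis--Pan inequality is tight, and extend it to Hellinger divergences of every order in $(0,1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two distributions on $n$ variables can be far apart even though they agree on every small set of variables. For this reason, comparing high-dimensional distributions from samples is expensive unless they have some structure. A widely used kind of structure is that of a {\em Bayesian network}: the variables are the nodes of a DAG, and the distribution factorizes as
$$P(x)=\prod_v P(x_v\mid x_{\Pi_v}),$$
where $\Pi_v$ is the set of parents of $v$. Write $P_T$ for the marginal of $P$ on a set $T$ of nodes. Daskalakis and Pan~\cite{DP17} proved that any two Bayesian networks $P$ and $Q$ on the same DAG satisfy
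\begin{equation}\label{eq:DP}
H^2(P,Q)\le\sum_v H^2(P_{\{v\}\cup\Pi_v},Q_{\{v\}\cup\Pi_v}),
\end{equation}
where $H$ is the Hellinger distance. Their main theorem~\cite[Theorem~2.1]{DP17} allows, more generally, each node to be a block of variables. So a discrepancy between $P$ and $Q$ always shows up on some node and its parents. This fact underlies their identity tests, and also their later analysis of the Chow--Liu algorithm~\cite{DP21}. Our goal is to make its proof as plain as the classical proof for product measures.

\paragraph{Results and Techniques.} It is easiest to work with the {\em affinity} $1-H^2(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ of Bhattacharyya~\cite{Bha43}. Suppose first that $P$ and $Q$ are both products of two factors, and that the two pairs of factors have affinities $a$ and $b$. Then $P$ and $Q$ have affinity $ab$, a fact familiar from Kakutani's work~\cite{Kak48}. Subadditivity reads $1-ab\le(1-a)+(1-b)$, which is the same as
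\begin{equation}\label{eq:product}
(1-a)(1-b)\ge0.
\end{equation}

For dependent variables, the proof in~\cite{DP17} takes another route. It first treats a Markov chain $X\to Y\to Z$. The geometric mean $\sqrt{P(x,y)Q(x,y)}$ does not commute with summation over $x$, so the proof adds and subtracts the mixture $(P+Q)/2$, which does. This splits the distance into two pieces. The first is marginalized and turned back into a geometric mean by the AM--GM inequality, and the second is bounded by Cauchy--Schwarz. The result is then applied recursively. Ding, Daskalakis and Feizi~\cite[Appendix~A.2]{DDF21} repeat this argument for densities, and we know of no other published proof.

We show that the mixture, the splitting and the two separate estimates can all be dropped, because \eqref{eq:product} is already enough. Conditioned on a value $y$ of its parents, a node and its predecessors form a product of two factors, under both $P$ and $Q$. We multiply the corresponding inequality~\eqref{eq:product} by $\sqrt{P(y)Q(y)}$ and sum over $y$. Each of the four terms $1,a,b,ab$ then becomes {\em exactly} the affinity of a pair of marginals, and the sum over nodes telescopes. This gives the following.
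\begin{itemize}
\item The theorem of~\cite{DP17} in full generality, with no positivity assumption, and in a stronger form where the distance between the marginals on the parents is subtracted from each term. The improvement can be a factor of $n$. See Theorem~\ref{thm:main}.
\item An exact expression for the slack, and hence all cases of equality in~\eqref{eq:DP}. See Theorem~\ref{thm:exact} and Corollary~\ref{cor:equality}.
\item The same bounds for Hellinger divergences of order $\alpha\in(0,1)$, and a reverse bound for $\alpha>1$. See Theorem~\ref{thm:alpha}.
\end{itemize}
The testing results of~\cite{DP17} use subadditivity only through its statement, so our proof can be substituted there. We do not revisit those results.

\paragraph{Marginals vs Conditionals.} The earlier argument closest to ours was given for a different statement. For binary Bayesian networks, Cheng, Diakonikolas, Kane and Stewart~\cite[proof of Lemma~21]{CDKS18} and Canonne, Diakonikolas, Kane and Stewart~\cite[Lemma~3.7]{CDKS17} bound the Hellinger distance in terms of the two {\em conditional} probability tables. They telescope over prefixes of a topological order and weight a parent configuration $y$ by $\sqrt{P(y)Q(y)}$. We use both devices, and their Cauchy--Schwarz step amounts to the fact $a\le1$ in our notation. They then go on to estimate distances between Bernoulli distributions. Our observation is that, if no further estimate is made, every sum in sight is already an affinity of {\em marginals}, so that~\eqref{eq:DP} follows from a single identity.

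\paragraph{Roadmap.} Section~\ref{sec:main} contains the complete proof of subadditivity, followed by the resulting localization statement for Bayesian networks. Section~\ref{sec:apps}, which is not needed for that proof, draws further consequences from the same identity.

\section{Localization Using Conditional Independence}\label{sec:main}

We begin with the two quantities that appear in the proof.

\begin{definition}[\textbf{Hellinger, Affinity}]
The \textit{squared Hellinger distance} and the \textit{affinity} of discrete distributions $p$ and $q$ on a common domain are
\[ H^2(p,q)=\frac12\sum_k\bigl(\sqrt{p_k}-\sqrt{q_k}\bigr)^2,\qquad A(p,q)=\sum_k\sqrt{p_kq_k}. \]
\end{definition}

Expanding the square shows that $1-A(p,q)=H^2(p,q)\ge0$. For joint distributions $P$ and $Q$ of $X_1,\ldots,X_n$ and a set $T\subseteq\{1,\ldots,n\}$, we abbreviate $A_T=A(P_T,Q_T)$. An empty set of variables has a single configuration, so $A_\emptyset=1$. A conditional distribution given an event of probability zero may be chosen arbitrarily.

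\begin{theorem}[\textbf{Squared Hellinger Subadditivity}]\label{thm:main}
Let $S_1,\ldots,S_L$ be a partition of $\{1,\ldots,n\}$. Put $V_l=S_1\cup\cdots\cup S_l$, with $V_0=\emptyset$, and let $\Pi_l\subseteq V_{l-1}$ for each $l$. If discrete distributions $P$ and $Q$ factorize as
\[ P(x)=\prod_{l=1}^L P(x_{S_l}\mid x_{\Pi_l}),\qquad Q(x)=\prod_{l=1}^L Q(x_{S_l}\mid x_{\Pi_l}), \]
then
\[ H^2(P,Q)\;\le\;\sum_{l=1}^L\Bigl[H^2(P_{S_l\cup\Pi_l},Q_{S_l\cup\Pi_l})-H^2(P_{\Pi_l},Q_{\Pi_l})\Bigr]\;\le\;\sum_{l=1}^L H^2(P_{S_l\cup\Pi_l},Q_{S_l\cup\Pi_l}). \]
\end{theorem}

\begin{proof}
Fix $l$, and let $u$, $y$ and $z$ range over the configurations of $V_{l-1}\setminus\Pi_l$, $\Pi_l$ and $S_l$. Summing the blocks $S_L,\ldots,S_{l+1}$ out of the factorization gives $P(u,y,z)=P(y)P(u|y)P(z|y)$, and likewise for $Q$. So, if we put
\[ w_y=\sqrt{P(y)Q(y)},\qquad a_y=\sum_u\sqrt{P(u|y)Q(u|y)},\qquad b_y=\sum_z\sqrt{P(z|y)Q(z|y)}, \]
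then the definition of affinity gives
\[ A_{\Pi_l}=\sum_y w_y,\qquad A_{V_{l-1}}=\sum_y w_ya_y,\qquad A_{S_l\cup\Pi_l}=\sum_y w_yb_y,\qquad A_{V_l}=\sum_y w_ya_yb_y. \]
Being affinities, $a_y$ and $b_y$ are at most $1$. Hence
\begin{equation}\label{eq:key}
\bigl(A_{\Pi_l}-A_{S_l\cup\Pi_l}\bigr)-\bigl(A_{V_{l-1}}-A_{V_l}\bigr)=\sum_y w_y(1-a_y)(1-b_y)\;\ge\;0.
\end{equation}
Now sum over $l$. The first difference is the $l$th bracket in the statement, and the second telescopes to $A_{V_0}-A_{V_L}=H^2(P,Q)$. This proves the first inequality, and the second holds because $H^2\ge0$.
\end{proof}

Since $\Pi_1=\emptyset$, the inequality between the outer terms is precisely Theorem~2.1 of~\cite{DP17}. Zero probabilities need no separate treatment: if $P(y)=0$ or $Q(y)=0$, then $w_y=0$, and $y$ contributes nothing to any of the four affinities. With integrals in place of sums, the proof also covers densities with respect to a product of $\sigma$-finite measures, as in~\cite{DDF21}.

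Taking the blocks to be single nodes in topological order, and noting that the largest of $n$ terms is at least their average, we obtain the form used for testing.

\begin{corollary}[\textbf{Bayes-net}]\label{cor:bayes}
Let $P$ and $Q$ be Bayesian networks on the same DAG with $n$ nodes. Then
\[ H^2(P,Q)\le\sum_v\Bigl[H^2(P_{\{v\}\cup\Pi_v},Q_{\{v\}\cup\Pi_v})-H^2(P_{\Pi_v},Q_{\Pi_v})\Bigr]. \]
Consequently \eqref{eq:DP} holds, and $H^2(P,Q)\ge\epsilon$ forces $H^2(P_{\{v\}\cup\Pi_v},Q_{\{v\}\cup\Pi_v})\ge\epsilon/n$ at some node $v$.
\end{corollary}

To see what the subtracted terms gain, consider a Markov chain in which $X_1$ has distribution $p$ under $P$ and $q$ under $Q$, and every later variable copies its parent. Then $H^2(P,Q)=H^2(p,q)$. Corollary~\ref{cor:bayes} gives exactly this value, whereas~\eqref{eq:DP} gives $n\cdot H^2(p,q)$.

\section{Applications of the Identity}\label{sec:apps}

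In this section we keep the hypotheses and notation of Theorem~\ref{thm:main}. When $l$ is understood, $P_{T|y}$ denotes the distribution of $X_T$ under $P$ given $X_{\Pi_l}=y$. We first record what the proof gives if the right-hand side of~\eqref{eq:key} is kept.

\begin{theorem}[\textbf{Exact Remainder}]\label{thm:exact}
We have
\[ H^2(P,Q)=\sum_{l=1}^L\Bigl[H^2(P_{S_l\cup\Pi_l},Q_{S_l\cup\Pi_l})-H^2(P_{\Pi_l},Q_{\Pi_l})-R_l\Bigr], \]
where
\[ R_l=\sum_y\sqrt{P_{\Pi_l}(y)\,Q_{\Pi_l}(y)}\;H^2(P_{V_{l-1}|y},Q_{V_{l-1}|y})\;H^2(P_{S_l|y},Q_{S_l|y}). \]
\end{theorem}
\begin{proof}
When $w_y>0$, the two squared distances in $R_l$ are $1-a_y$ and $1-b_y$. So $R_l$ is the sum over $y$ in~\eqref{eq:key}, and it remains to add up these identities over $l$.
\end{proof}

\begin{corollary}[\textbf{Equality}]\label{cor:equality}
The equality $H^2(P,Q)=\sum_l H^2(P_{S_l\cup\Pi_l},Q_{S_l\cup\Pi_l})$ holds if and only if, for every $l$:
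\begin{itemize}
\item $P_{\Pi_l}=Q_{\Pi_l}$; and
\item every $y$ with $P_{\Pi_l}(y)>0$ satisfies $P_{V_{l-1}|y}=Q_{V_{l-1}|y}$ or $P_{S_l|y}=Q_{S_l|y}$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:exact}, equality holds exactly when the nonnegative quantities $H^2(P_{\Pi_l},Q_{\Pi_l})$ and $R_l$ all vanish. The first condition says that $H^2(P_{\Pi_l},Q_{\Pi_l})=0$. Given the first, the second says that $R_l=0$.
\end{proof}

For example, take a star directed away from its center. Let the center be uniform on $\{1,\ldots,m\}$ under both $P$ and $Q$, and let the two conditional distributions of the $i$th of its $m$ leaves differ only when the center equals $i$. Both conditions are met, so~\eqref{eq:DP} is tight.

Finally, the identity in~\eqref{eq:key} uses nothing about the square root except that it is multiplicative. For $\alpha>0$ with $\alpha\ne1$, define the {\em Hellinger divergence of order $\alpha$} by
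\[ D_\alpha(p,q)=\frac{1-A^{(\alpha)}(p,q)}{1-\alpha},\qquad\text{where}\quad A^{(\alpha)}(p,q)=\sum_k p_k^{\alpha}q_k^{1-\alpha}. \]
Thus $D_{1/2}=2H^2$, and $D_2$ is the $\chi^2$ divergence.

\begin{theorem}[\textbf{Other Orders}]\label{thm:alpha}
If $0<\alpha<1$, both inequalities of Theorem~\ref{thm:main} hold with $D_\alpha$ in place of $H^2$. If $\alpha>1$, the domain is finite and $Q$ has full support, then
\[ D_\alpha(P,Q)\ge\sum_{l=1}^L\Bigl[D_\alpha(P_{S_l\cup\Pi_l},Q_{S_l\cup\Pi_l})-D_\alpha(P_{\Pi_l},Q_{\Pi_l})\Bigr]. \]
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{thm:main}, replace every $\sqrt{PQ}$ by $P^\alpha Q^{1-\alpha}$. The four formulas for the affinities are unchanged. If $\alpha<1$, then $A^{(\alpha)}\le1$ by the weighted AM--GM inequality. If $\alpha>1$, then $A^{(\alpha)}\ge1$ by Jensen's inequality for $t\mapsto t^\alpha$. In either case $D_\alpha\ge0$ and $(1-a_y)(1-b_y)\ge0$, so~\eqref{eq:key} holds. Sum it over $l$ and divide by $1-\alpha$, which reverses the inequality when $\alpha>1$.
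\end{proof}

For distributions of full support on a finite domain, $D_\alpha$ tends to the Kullback--Leibler divergence as $\alpha\to1$. The two halves of Theorem~\ref{thm:alpha} then meet in the usual chain rule for that divergence.

\begin{thebibliography}{CDKS18}

\bibitem[Bha43]{Bha43}
A.~Bhattacharyya.
\newblock On a measure of divergence between two statistical populations defined by their probability distributions.
\newblock {\em Bulletin of the Calcutta Mathematical Society}, 35:99--109, 1943.

\bibitem[CDKS17]{CDKS17}
C.~L. Canonne, I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
\newblock Testing {B}ayesian networks.
\newblock In {\em COLT}, 2017. arXiv:1612.03156.

\bibitem[CDKS18]{CDKS18}
Y.~Cheng, I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
\newblock Robust learning of fixed-structure {B}ayesian networks.
\newblock In {\em NeurIPS}, 2018. arXiv:1606.07384.

\bibitem[DDF21]{DDF21}
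M.~Ding, C.~Daskalakis, and S.~Feizi.
\newblock {GAN}s with conditional independence graphs: On subadditivity of probability divergences.
\newblock In {\em AISTATS}, 2021. arXiv:2003.00652.

\bibitem[DP17]{DP17}
C.~Daskalakis and Q.~Pan.
\newblock Square {H}ellinger subadditivity for {B}ayesian networks and its applications to identity testing.
\newblock In {\em COLT}, 2017. arXiv:1612.03164.

\bibitem[DP21]{DP21}
C.~Daskalakis and Q.~Pan.
\newblock Sample-optimal and efficient learning of tree {I}sing models.
\newblock In {\em STOC}, 2021. arXiv:2010.14864.

\bibitem[Kak48]{Kak48}
S.~Kakutani.
\newblock On equivalence of infinite product measures.
\newblock {\em Annals of Mathematics}, 49(1):214--224, 1948.

\end{thebibliography}

\end{document}
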